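\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{example}[theorem]{Example}
\newdefinition{question}[theorem]{Question}
\newproof{proof}{Proof}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RS}{\mathcal{RS}}
\newcommand{\cf}{\mathrel{\#}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Counting algebras of three-valued functions that consist of rough sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many Kleene algebras of three-valued functions on an $n$-element set are contained in the
rough set algebra of some quasiorder on that set. We give an asymptotically exact formula for this number,
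whose binary logarithm is $\frac12 n^2-\sqrt2\,n^{3/2}+\frac12 n\log_2 n+\frac74 n+O(\sqrt n\log n)$, and we
describe almost all of these algebras. We also show that among the Kleene algebras of three-valued functions on
an $n$-element set that are isomorphic to the rough set algebra of a finite quasiorder, the proportion equal to one is
$(2/3)^{n/2+o(n)}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The rough sets of Z.~Pawlak \cite{Paw} describe a subset $X$ of a universe $U$ by two approximations. For a
quasiorder $R$ on $U$, write $R(x)=\{y\mid x\,R\,y\}$. The approximations are
\[
X^\DOWN=\{x\mid R(x)\subseteq X\}\quad\mbox{and}\quad X^\UP=\{x\mid R(x)\cap X\neq\emptyset\}.
\]
The rough set $(X^\DOWN,X^\UP)$ can be identified with a function from $U$ to the chain $\mathbf 3=\{0<u<1\}$,
namely the one which is $1$ on $X^\DOWN$, $u$ on $X^\UP\setminus X^\DOWN$, and $0$ elsewhere. The set $\RS(R)$ of all
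rough sets then becomes a complete polarity sublattice of $\mathbf 3^U$ \cite{JRV}. In this work $U$ is finite, so the
complete polarity sublattices are the subalgebras of the Kleene algebra $\mathbf 3^U$. We call them simply
\emph{subalgebras}.

J.~J\"arvinen and S.~Radeleczki described the algebras $\RS(R)$ up to isomorphism in \cite{JR11}, and their recent papers
\cite{JR24,JR26} study the corresponding structures for reflexive relations. In \cite{JR21} they located the algebras
$\RS(R)$ inside $\mathbf 3^U$: these are the subalgebras satisfying three conditions (C1)--(C3). We ask how restrictive
each of these conditions is. Each has a meaning of its own. A subalgebra satisfies (C1) if and only if it is
\emph{contained in} some $\RS(R)$, so that a single quasiorder explains all of its functions as rough sets. It satisfies
(C2) if and only if it \emph{contains} some $\RS(R)$, and (C3) if and only if it is \emph{isomorphic to} the rough set
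algebra of a quasiorder on some finite set.

Let $|U|=n$. We denote by $a_n$ the number of all subalgebras of $\mathbf 3^U$, by $c_n$ the number of those
satisfying (C1), by $d_n$ the number of those satisfying (C3), and by $q_n$ the number of those satisfying all three
conditions. Subalgebras are counted as sets, not up to isomorphism, and logarithms are to base $2$. Our main result,
Theorem~\ref{thm:main}, determines $c_n$ up to a factor $1+o(1)$. It gives
\begin{equation}\label{eq:main}
\log c_n=\tfrac12 n^2-\sqrt2\,n^{3/2}+\tfrac12 n\log n+\tfrac74 n+O(\sqrt n\log n).
\end{equation}
The term $n^{3/2}$ reflects the typical structure. Almost every subalgebra satisfying (C1) has about $\sqrt{n/2}$ points
at which the value $u$ never occurs, and these divide the other points into groups of size about $\sqrt{2n}$. For
comparison, $\log a_n=\binom n2+O(\log^2 n)$, and (C2) holds in almost all subalgebras. Our second result,
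Theorem~\ref{thm:iso}, states that $q_n/d_n=(2/3)^{n/2+o(n)}$. This measures the gap between the abstract
description in \cite{JR11} and the concrete one in \cite{JR21}.

We translate subalgebras into relational structures by the duality of B.~A.~Davey and H.~Werner \cite{DW}. The
structures obtained are close to the event structures of \cite{NPW}, which correspond to the so-called full graphs
\cite{CB}. The closest earlier results are the asymptotic enumerations of full graphs by D.~J.~Kleitman, F.~R.~Lasaga and
L.~J.~Cowen \cite{KLC} and of partial orders by Kleitman and B.~L.~Rothschild \cite{KR}. Our formula for $a_n$ is in
essence the result of \cite{KLC}, and the estimate for $q_n$ comes from \cite{KR}. These results do not give $c_n$ or
$d_n$. The subalgebras counted by $c_n$ form a proportion $2^{-\Theta(n^{3/2})}$ of all subalgebras, and $d_n$ is a
weighted count in which typical partial orders are negligible. Our general method, the regularity lemma followed by the
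removal of exceptional points, comes from the enumeration of SAT functions \cite{BBL,All,IK}, and the removal
step goes back to \cite{KR}.

Section~\ref{sec:frames} gives the translation and interprets (C1)--(C3). In Section~\ref{sec:orders} we describe the
resulting structures with an exceptional set small enough for our purpose. The two main theorems are proved in
Sections~\ref{sec:C1} and~\ref{sec:C3}.

\section{Three-valued functions and frames}\label{sec:frames}

The polarity $\sim$ of $\mathbf 3$ exchanges $0$ and $1$ and fixes $u$. A \emph{subalgebra} of $\mathbf 3^U$ is a subset
$\F$ which contains the constant functions $\bot=0$ and $\top=1$ and is closed under the pointwise operations $\vee$,
$\wedge$ and $\sim$. The \emph{core} of $f$ is $C(f)=f^{-1}(1)$ and its \emph{support} is $S(f)=U\setminus f^{-1}(0)$.
A subalgebra $\F$ defines a quasiorder by
\[
x\leq_\F y\iff f(x)=1\mbox{ implies }f(y)=1\mbox{ for all }f\in\F.
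\]
For a quasiorder $\leq$, put $[x)=\{y\mid x\leq y\}$ and $(x]=\{y\mid y\leq x\}$. Its \emph{classes} are the sets
$[x)\cap(x]$, and $x$ is a \emph{singleton} if $[x)=\{x\}$. The conditions of \cite{JR21} are the following.
\begin{enumerate}[({C}1)]
\item If $x$ is a singleton of $\leq_\F$, then $f(x)\neq u$ for all $f\in\F$.
\item For every $x$, the core of $f_x=\bigwedge\{f\in\F\mid f(x)\geq u\}$ is contained in $\{x\}$.
\item If $f,g\in\F$ and $C(f)\subseteq S(g)$, then $S(\bigwedge\{h\in\F\mid C(h)=C(f)\})\subseteq S(g)$.
\end{enumerate}

\begin{theorem}[{\cite[Section 5]{JR21}}]\label{thm:JR}
For every quasiorder $R$ on $U$, the set $\RS(R)$ is a subalgebra satisfying {\rm(C1)--(C3)}, and its quasiorder is $R$.
If a subalgebra $\F$ satisfies {\rm(C1)}, then $\F\subseteq\RS(\leq_\F)$. Equality holds if $\F$ also satisfies
{\rm(C2)} and {\rm(C3)}.
\end{theorem}

In particular, $q_n$ is the number of quasiorders on $U$.

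A \emph{conflict order} on $U$ consists of a quasiorder $\leq$ and a symmetric irreflexive relation $\#$, called
\emph{conflict}, such that
\begin{enumerate}
\item[(F1)] $x\cf y$ and $y\leq z$ imply $x\cf z$.
\end{enumerate}
We write $A\cf B$ if $a\cf b$ for all $a\in A$ and $b\in B$. A set is \emph{conflict-free} if no two of its points are in
conflict. By (F1), every set $(x]$ is conflict-free. A \emph{frame} is a conflict order together with a set $K$ of
\emph{crisp} points such that
\begin{enumerate}
\item[(F2)] $K$ is an up-set, and $x\leq s$ or $x\cf s$ for all $x\in U$ and $s\in K$.
\end{enumerate}
Since comparable points are not in conflict, $K$ is a union of maximal classes.

The \emph{algebra of a frame} consists of the functions $f$ such that $f^{-1}(1)$ and $f^{-1}(0)$ are up-sets,
$f^{-1}(1)\cf f^{-1}(0)$, and $f(s)\neq u$ for all $s\in K$. It is clearly a subalgebra. The \emph{frame of a subalgebra}
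$\F$ has the quasiorder $\leq_\F$. In it, $x\cf y$ means that $f(x)=1$ and $f(y)=0$ for some $f\in\F$, and $K$ is the set
of points at which no $f\in\F$ takes the value $u$. Conditions (F1) and (F2) follow directly, because $\F$ is closed
under $\sim$. The next statement is a form of the finite part of the duality in \cite{DW}. We include a short proof.

\begin{proposition}\label{prop:dual}
These constructions are mutually inverse bijections between the subalgebras of $\mathbf 3^U$ and the frames on $U$.
\end{proposition}

\begin{proof}
A subalgebra $\F$ is contained in the algebra of its frame. Let $g$ belong to the latter. For all $x,y\in U$ we find
$f_{xy}\in\F$ with $f_{xy}(x)\geq g(x)$ and $f_{xy}(y)\leq g(y)$. Then $g=\bigvee_x\bigwedge_y f_{xy}\in\F$.
If $g(x)=0$ or $g(y)=1$, a constant function will do. If $(g(x),g(y))$ is $(1,0)$, $(1,u)$ or $(u,0)$, then $x\cf y$,
$x\nleq y$ or $y\nleq x$, respectively. For a function $f$ witnessing this, we take $f$ in the first two cases and
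${\sim}f$ in the third. If $g(x)=g(y)=u$, then $f(x)=u$ for some $f\in\F$, and we take $f\wedge{\sim}f$.

Conversely, consider a frame. For an up-set $A$, the set $A^\#=\{y\mid \{y\}\cf A\}$ is an up-set disjoint from $A$, and
$K\subseteq A\cup A^\#$ by (F2). Let $g_A$ be $1$ on $A$, $0$ on $A^\#$, and $u$ elsewhere. Then $g_A$ is the least
function with core $A$ in the algebra of the frame. The functions $g_{[x)}$ show that this algebra has quasiorder $\leq$
and conflict $\#$. If $x\notin K$, the algebra also contains the function which is $u$ on $(x]$ and $0$ elsewhere. Hence
its set of crisp points is $K$. \qed
\end{proof}

\begin{proposition}\label{prop:cond}
Let $\F$ be a subalgebra of $\mathbf 3^U$, where $U$ is finite. In each item the three statements are equivalent.
\begin{enumerate}[\rm(a)]
\item $\F$ satisfies {\rm(C1)}; every singleton is crisp; $\F\subseteq\RS(R)$ for a quasiorder $R$ on $U$.
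\item $\F$ satisfies {\rm(C2)}; every crisp point is a singleton; $\RS(R)\subseteq\F$ for a quasiorder $R$ on $U$.
\item $\F$ satisfies {\rm(C3)}; any two points not in conflict have a common upper bound; $\F$ is isomorphic as a Kleene
algebra to $\RS(R)$ for a quasiorder $R$ on some finite set.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The second statement restates (C1), and it implies the third by Theorem~\ref{thm:JR}. If $\F\subseteq\RS(R)$, then
$R\subseteq{\leq_\F}$. So a singleton $x$ of $\leq_\F$ has $R(x)=\{x\}$, and no rough set takes the value $u$ at $x$.

(b) The previous proof shows that $C(f_x)=\emptyset$ for $x\notin K$, and that $f_x=g_{[x)}$ for $x\in K$. This gives the
first equivalence. Suppose that all crisp points are singletons, and let $x\,R\,y$ mean that $x=y$ or $x\notin K$. Every
rough set of this quasiorder other than $\bot$ and $\top$ takes the value $u$ exactly outside $K$. It belongs to $\F$,
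since distinct crisp singletons are in conflict. Conversely, let $\RS(R)\subseteq\F$ and $s\in K$. The rough set of
$\{s\}$ is nonzero at $s$, so its core is $\{s\}$. Thus $s$ is a singleton.

(c) The cores of $\F$ are exactly the up-sets, and hence its supports are exactly the down-sets. So (C3) says that, for
every up-set $A$, each point of $S(g_A)=U\setminus A^\#$ lies below a point of $A$. This follows from the second
statement, and it implies that statement when we take $A=[x)$.

Assume the second statement. The functions of $\F$ are constant on classes, so changing the sizes of the classes gives an
isomorphic algebra. Give each crisp class one point and each other class two points. The new algebra satisfies
(C1)--(C3), and Theorem~\ref{thm:JR} applies. For the converse, it suffices to see that (C3) is invariant under
isomorphism. Now $C(f)\subseteq C(g)$ is equivalent to $f\leq{\sim}f\vee g$. Further, $S(f)\subseteq S(g)$ is equivalent
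to $C({\sim}g)\subseteq C({\sim}f)$, and $C(f)\subseteq S(g)$ to $C(f\wedge{\sim}g)\subseteq C(\bot)$. \qed
\end{proof}

\begin{example}
Let $U=\{a,b\}$. There are two frames with a single class, four in which one point is strictly below the other, four in
which $a\cf b$, and one in which $a$ and $b$ are unrelated. Of these eleven frames, five satisfy (C1), ten satisfy (C2),
ten satisfy (C3), and four satisfy all three conditions.
\end{example}

The proportions on large sets are very different. We consider two questions.

\begin{question}\label{q:1}
How many subalgebras of $\mathbf 3^U$ consist of rough sets of one quasiorder on $U$, and what does a typical one look
like?
\end{question}

\begin{question}\label{q:2}
If a subalgebra of $\mathbf 3^U$ is isomorphic to the rough set algebra of a finite quasiorder, how likely is it to be
equal to one?
\end{question}

\section{Conflict orders on large sets}\label{sec:orders}

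From now on $U=\{1,\dots,n\}$ and $n$ is sufficiently large. `Almost all' means that the proportion tends to $1$ as
$n\to\infty$.

\begin{lemma}\label{lem:sparse}
For every $\eta\in(0,1)$ there is $\delta>0$ such that at most $2^{(1/2-\delta)n^2}$ conflict orders on $U$ have more than
$\eta n^2$ comparable pairs.
\end{lemma}

\begin{proof}
Turning each class into a chain preserves (F1) and the comparable pairs, and this map is at most $n^n$-to-one. So we may
assume that $\leq$ is antisymmetric. Each ordered pair of distinct points then has one of four types: $<$, $>$, $\#$, or
$\parallel$ (unrelated).

Let $\gamma>0$ be small in terms of $\eta$. We apply the regularity lemma for directed graphs \cite{AS}, regarding a
conflict as two opposite arcs. It gives a partition $U_1,\dots,U_t$ of $U$ into parts whose sizes differ by at most one.
Here $t\geq1/\gamma$, $t$ is bounded in terms of $\gamma$, and all but $\gamma t^2$ pairs of parts are \emph{regular}.
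This means that the density of each type changes by at most $\gamma$ when the two parts are replaced by subsets of
relative size at least $\gamma$.

For a regular pair, let $P_{ij}$ be the set of types of density at least $2\gamma$ in $U_i\times U_j$, and let
$w_{ij}=|P_{ij}|$. For an irregular pair, put $w_{ij}=1$. If the three pairs among $i,j,l$ are regular, then by the
triangle counting lemma every choice of types from $P_{ij}$, $P_{jl}$ and $P_{il}$ is realized by three points. For such
$i,j,l$, transitivity and (F1) give two rules.
\begin{enumerate}[({R}1)]
\item If ${<}\in P_{ij}$ and ${<}\in P_{jl}$, then $P_{il}=\{<\}$.
\item If ${<}\in P_{ij}$ and $\#\in P_{il}$, then $P_{jl}=\{\#\}$.
\end{enumerate}
Call a regular pair $(i,j)$ an \emph{arrow} if ${<}\in P_{ij}$ and $w_{ij}\geq2$. We claim that for an arrow $(i,j)$ and a
third index $l$,
\begin{equation}\label{eq:four}
w_{il}w_{jl}\leq4,
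\end{equation}
and that if $(i,l)$ and $(j,l)$ are regular, then equality requires $P_{il}=\{<,\parallel\}$.

The inequality is trivial if one of the two pairs is irregular, so let both be regular. If ${>}\in P_{il}$, then
$P_{jl}=\{>\}$, and if $\#\in P_{il}$, then $P_{jl}=\{\#\}$. These two cases exclude each other, and in both the product
is at most $3$. Otherwise $P_{il}\subseteq\{<,\parallel\}$. If ${<}\in P_{il}$, then ${>}\notin P_{jl}$, because (R1)
would give $P_{ij}=\{<\}$. If ${\parallel}\in P_{il}$, then ${<}\notin P_{jl}$, again by (R1). So the product is at most
$1\cdot3$ when $w_{il}=1$, and at most $2\cdot2$ when $w_{il}=2$. This proves the claim.

Take a maximal family of disjoint arrows, and let $\nu$ be its size. For two of its members $(i,j)$ and $(i',j')$, the
product of the four weights between them is at most $16$ by \eqref{eq:four}. If the four pairs are regular, it is at most
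$12$. Indeed, a larger value would force both $P_{ii'}$ and $P_{i'i}$ to equal $\{<,\parallel\}$, which is impossible. A
pair of indices not covered by the family has weight at most $2$. It has weight $1$ if it is regular and $P_{ij}$ contains
$<$ or $>$. Let $\lambda$ be the number of uncovered pairs of this last kind. Then
\[
\sum_{i<j}\log w_{ij}\leq\binom t2+\nu-\lambda-\Big(\binom\nu2-\gamma t^2\Big)\log\tfrac43 .
\]

Call a pair of points exceptional if it lies inside a part, lies in an irregular pair of parts, or has a type outside the
relevant $P_{ij}$. There are $O(\gamma n^2)$ exceptional pairs. As more than $\eta n^2$ pairs are comparable, we have
$2\nu t+\lambda\geq\eta t^2/2$. Thus $\nu\geq\eta t/8$ or $\lambda\geq\eta t^2/4$, and the sum above is at most
$(\frac12-\eta^2/400+O(\gamma))t^2$.

The partition, its regular pairs and the sets $P_{ij}$ can be chosen in $2^{O(n)}$ ways. The exceptional pairs and their
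types can be chosen in $2^{O(\gamma\log(1/\gamma))n^2}$ ways, and the remaining types in at most
$\prod_{i<j}w_{ij}^{|U_i||U_j|}$ ways. The lemma follows when $\gamma$ is small enough. \qed
\end{proof}

Let us fix $\eps=10^{-6}$ and $\sigma=10^{-4}$. A subset of $U$ is \emph{small} if it has at most $\eps n$ points. By the
entropy bound for binomial coefficients, there are at most $2^{\sigma n}$ small sets. A conflict order, or a frame, is
\emph{tame} if it has the following two properties.
\begin{enumerate}[({T}1)]
\item Every conflict-free set is small, and $A\cf B$ implies that $A$ or $B$ is small.
\item There is an antichain $W$ with small complement such that each point of $W$ is in conflict with at least $n/3$ and
at most $2n/3$ points of $W$.
\end{enumerate}
In a tame frame, a crisp point $s$ is in conflict with all points outside the small set $(s]$. Therefore $W$ contains no
crisp point.

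\begin{lemma}\label{lem:tame}
There is $\delta>0$ such that at most $2^{(1/2-\delta)n^2}$ frames on $U$ are not tame.
\end{lemma}

\begin{proof}
The set $K$ has at most $2^n$ values, so it suffices to count conflict orders. By Lemma~\ref{lem:sparse}, we may assume
that at most $\eta n^2$ pairs are comparable, for a constant $\eta$ of our choice. This leaves
$2^{O(\eta\log(1/\eta))n^2}$ quasiorders. Fix one of them, and let $\#$ be a uniformly random graph on $U$. It is enough
to show that the probability of obtaining a conflict order which is not tame is $2^{-\Omega(n^2)}$, with a constant
independent of $\eta$.

If there are $\nu=\lceil\eps n/4\rceil$ disjoint comparable pairs, then (F1) holds with probability at most
$(3/4)^{\nu(n-2\nu)}$. Otherwise, removing a maximal family of disjoint comparable pairs leaves an antichain $W_0$ with
at least $(1-\eps/2)n$ points. Condition (T1) fails with probability at most $4^n2^{-\binom{\lceil\eps n\rceil}2}$.

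For a fixed set $Y$ of $\lceil\eps n/2\rceil$ points, the degrees of its points into $U\setminus Y$ are independent
binomial variables. By Chernoff's inequality, the probability that all points of $Y$ have total degree outside
$[0.4n,0.6n]$ is $2^{-\Omega(n^2)}$. Hence, except with probability $2^{-\Omega(n^2)}$, at most $\eps n/2$ points have such
a degree. Removing them from $W_0$ gives (T2). \qed
\end{proof}

A conflict order on a set $V$ is \emph{flat with base $B\subseteq V$} if no point of $B$ is in conflict with a point of
$V$, and $x\leq y$ with $x\neq y$ implies $x\in B$ and $y\notin B$. The next lemma says that a tame conflict order becomes
flat when we remove some points, each of which can be described by considerably fewer than $n$ bits.

\begin{lemma}\label{lem:flat}
Consider the triples $(E,W,T)$ in which $E$ is a tame conflict order on $U$, the set $W$ is as in {\rm(T2)}, and
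$T\subseteq U\setminus W$. To each triple we can assign a set $Z\subseteq U\setminus(W\cup T)$ so that the following hold.
\begin{enumerate}[\rm(a)]
\item The restriction of $E$ to $V=U\setminus(T\cup Z)$ is flat.
\item For given $T$, $Z$ and $E|_V$, there are at most $2^{0.85|Z|n}$ possibilities for $E|_{U\setminus T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{trace} of a point $x\in U\setminus(W\cup T)$ consists of the sets
\[
A_x=[x)\cap W,\qquad D_x=(x]\cap W,\qquad N_x=\{w\in W\mid w\cf x\}.
\]
Call $x$ \emph{plain} if $A_x=D_x=\emptyset$, \emph{low} if $A_x\neq\emptyset$ and $D_x=N_x=\emptyset$, and \emph{odd}
otherwise.

We first count the traces of odd points, given $E|_W$. Suppose that $D_x$ contains a point $w$. Then $D_x$ is
conflict-free and hence small. Moreover, $A_x\subseteq\{w\}$, and $N_x$ contains all points of $W$ in conflict with $w$.
By (T2), this leaves at most $2^{1+\sigma n+2n/3}$ traces. If $D_x=\emptyset$, then $A_x$ and $N_x$ are nonempty, and
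$A_x\cf N_x$ by (F1). One of these two sets is small, and the other consists of points in conflict with a fixed point of
the first. This again leaves at most $2^{1+\sigma n+2n/3}$ traces. So an odd point has at most $2^{0.8n}$ possible traces.

Call a pair of distinct points, each plain or low, \emph{bad} if it violates flatness when the low points are taken as the
base. A plain point $x$ cannot lie below a low point $y$, since this would give $A_y\subseteq A_x$. Hence a bad pair can
be written as $x,y$ so that one of the following holds:
\begin{enumerate}[(i)]
\item both points are plain and $x\leq y$, so that $N_x\subseteq N_y$;
\item both points are low and $x\leq y$, so that $A_y\subseteq A_x$;
\item $x$ is low and $x\cf y$, so that $A_x\subseteq N_y$ and $y$ is plain.
\end{enumerate}
In each case the two traces are given by two nested subsets of $W$. So a bad pair has at most $6\cdot3^n\leq2^{1.6n}$
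possible pairs of traces.

Let $Z$ consist of the odd points and of the points of a maximal family of disjoint bad pairs. Then $E|_V$ is flat, with
the remaining low points as its base. This proves (a). For (b) we may assume that $z=|Z|\geq1$. There are at most
$2^{\sigma n}$ choices for $W$, and $E|_W$ is then known because $W\subseteq V$. There are at most $n^z$ ways to divide $Z$
into odd points and pairs, and at most $2^{0.8zn}$ choices for the traces. Two points can be related in five ways, so the
relations between $Z$ and $U\setminus(W\cup T)$ can be chosen in at most $5^{\eps nz}$ ways. The product of these numbers
is at most $2^{0.85zn}$. \qed
\end{proof}

As a first application we count all subalgebras. For antisymmetric conflict orders, the corresponding statement is the
result of \cite{KLC}. Put
\[
\ell_n=2^{\binom n2}\sum_{j=0}^n\binom nj2^{-\binom j2}.
\]
Then $\log\ell_n=\binom n2+O(\log^2n)$ and $\ell_{n-z}\leq2^{-z(n-z)}\ell_n$.

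\begin{proposition}\label{prop:all}
We have $a_n=(1+o(1))\ell_n$. Almost all subalgebras of $\mathbf 3^U$ have no crisp point and therefore satisfy
{\rm(C2)}.
\end{proposition}

\begin{proof}
There are exactly $\ell_n$ flat conflict orders on $U$ with a specified base. The base is unique unless some point is
unrelated to all others, and this happens in at most $2n\ell_{n-1}=o(\ell_n)$ cases. By Lemma~\ref{lem:flat} with
$T=\emptyset$, the number of tame conflict orders which are not flat is at most
$\sum_{1\leq z\leq\eps n}n^z2^{0.85zn}\ell_{n-z}=o(\ell_n)$. By Lemma~\ref{lem:tame}, there are thus $(1+o(1))\ell_n$
conflict orders, that is, frames with $K=\emptyset$.

A tame frame is determined by the small set $K$, the small sets $(s]$ for $s\in K$, and the conflict order on
$U\setminus K$. So the number of tame frames with $K\neq\emptyset$ is at most
$\sum_{1\leq k\leq\eps n}n^k2^{\sigma nk}\cdot2\ell_{n-k}=o(\ell_n)$. \qed
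\end{proof}

\section{Subalgebras consisting of rough sets}\label{sec:C1}

We begin with a construction. Choose a set $T\subseteq U$ of $k\geq2$ points. Divide $U\setminus T$ into $k+1$ possibly
empty \emph{groups}, denoted by $V_0$ and $V_s$ for $s\in T$. Choose a graph $G$ on $U\setminus T$ with no edge inside a
group. These data define a \emph{standard frame} as follows.
\begin{itemize}
\item The crisp points are the points of $T$.
\item We have $x<s$ for $s\in T$ and $x\in V_0\cup V_s$, and $x<y$ for each edge $xy$ with $x\in V_0$.
\item The ends of each edge avoiding $V_0$ are in conflict, and each $s\in T$ is in conflict with all points outside
$(s]$.
\end{itemize}
There are no other relations between distinct points. Transitivity and (F2) are clear. To check (F1), let $x\cf y<z$. The
points of $V_0$ have no conflicts, so $z\in T$ and $y\in V_z$. The set $(z]=V_0\cup V_z\cup\{z\}$ is conflict-free. Hence
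$x\notin(z]$ and $x\cf z$.

The singletons of a standard frame are the points of $T$, so (C1) and (C2) hold. Since $k\geq2$, we have
$V_0=\bigcap_{s\in T}(s]$, and the frame determines all the data. Let
\[
M(m,r)=\sum_{m_1+\dots+m_r=m}\frac{m!}{m_1!\cdots m_r!}\;2^{\sum_{i<j}m_im_j},
\]
where the $m_i$ are nonnegative integers. This is the number of \emph{coloured graphs}, that is, graphs on $m$ labelled
points together with a proper colouring from $r$ given colours; cf.\ \cite{Read}. The number of standard frames with $k$
crisp points is
\[
g_k=\binom nk M(n-k,k+1).
\]
Compared with an arbitrary graph on $U$, about $kn$ free pairs are lost at the crisp points, and about $n^2/(2k)$ are lost
inside the groups. The total loss is smallest for $k$ near $\sqrt{n/2}$. The next two lemmas treat the range
\[
J=\{k\in\mathbb N\mid \sqrt n/4\leq k\leq2\sqrt n\}.
\]
All their estimates are uniform in this range.

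Let $k\in J$, $r=k+1$, $(1-\eps)n\leq m\leq n$ and $\mu=m/r$. We have
\begin{equation}\label{eq:square}
\sum_{i<j}m_im_j=\frac{m^2}2\Big(1-\frac1r\Big)-\frac12\sum_i(m_i-\mu)^2 .
\end{equation}
The sum defining $M(m,r)$ has at most $(m+1)^r$ terms. A term in which the $m_i$ differ by at most one has the largest
multinomial coefficient, and it satisfies $\sum_i(m_i-\mu)^2\leq r$. Therefore
\begin{equation}\label{eq:M}
\log M(m,r)=\frac{m^2}2\Big(1-\frac1r\Big)+m\log r+O(\sqrt n\log n).
\end{equation}
For the same reason, the number of coloured graphs with $\frac12\sum_i(m_i-\mu)^2\geq y$ is at most
\begin{equation}\label{eq:dev}
2^{-y+O(\sqrt n\log n)}M(m,r).
\end{equation}

\begin{lemma}\label{lem:sum}
The logarithm of $\sum_{k\in J}g_k$ is given by the right side of \eqref{eq:main}. Almost all standard frames with
$k\in J$ have $k=\sqrt{n/2}+O(\sqrt{\log n})$, and all their groups have size $\sqrt{2n}+O(n^{1/3})$.
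\end{lemma}

\begin{proof}
Put $N=n+1$ and $\rho=\sqrt{N/2}$. Since $n-k=N-r$, equation \eqref{eq:M} gives
\[
\log g_k=\frac{N^2}2-\Big(Nr+\frac{N^2}{2r}\Big)+N+\Big(\frac{r^2}2+N\log r\Big)+O(\sqrt n\log n).
\]
The first bracket equals $2N\rho+N(r-\rho)^2/r$. The second has derivative $O(\sqrt n)$ in our range, and its value at
$r=\rho$ is $\frac12N\log N-\frac14N$. Hence
\[
\log g_k=\tfrac12n^2-\sqrt2\,n^{3/2}+\tfrac12n\log n+\tfrac74n-\frac Nr(r-\rho)^2+O\big(\sqrt n\,(|r-\rho|+\log n)\big).
\]
As $N/r=\Theta(\sqrt n)$, the claims about the sum and about $k$ follow. The claim about the groups follows from
\eqref{eq:dev} with $y=n^{2/3}$. \qed
\end{proof}

A \emph{covered graph} is a graph on a given set of $m\leq n$ points, together with independent sets $I_0,\dots,I_k$ which
cover this set and have at most $\eps n$ points each. Let $H(m,k+1)$ be the number of covered graphs. The sets
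$V_i=I_i\setminus(I_0\cup\dots\cup I_{i-1})$ are the classes of a proper colouring. So for all $m$ and $r$,
\begin{equation}\label{eq:crude}
H(m,r)\leq2^{\sigma nr}M(m,r).
\end{equation}
We say that a colour class is \emph{short} if it has fewer than $\mu/2=m/(2r)$ points.

\begin{lemma}\label{lem:cover}
Let $k\in J$, $r=k+1$ and $(1-\eps)n\leq m\leq n$. Then $H(m,r)\leq(1+o(1))M(m,r)$, and at most $2^{-n/40}M(m,r)$ covered
graphs have a short colour class.
\end{lemma}

\begin{proof}
Fix the classes $V_0,\dots,V_k$, and suppose that $j$ of them are short. Let $e$ be the number of pairs of points in
different classes. There are at most $2^{\sigma nj}$ choices for the sets $I_i$ belonging to short classes.

Suppose that $V_i$ is not short and $v\in I_i\setminus V_i$. Then the pairs $\{v,y\}$ with $y\in V_i$ are not edges, and
there are at least $\mu/2$ of them. Each pair of points is excluded in this way at most twice. So if there are $p$ such
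choices of $(v,i)$, at most $2^{e-p\mu/4}$ graphs remain. Summing over the sets $I_i$, we find that the number of covered
graphs with the given classes is at most
\[
2^{\sigma nj}\,(1+2^{-\mu/4})^{mr}\,2^e=(1+o(1))\,2^{\sigma nj}\,2^e ,
\]
because $\mu=\Theta(\sqrt n)$. The colourings with $j=0$ thus contribute at most $(1+o(1))M(m,r)$.

Each short class adds at least $\mu^2/8\geq n/33$ to $\frac12\sum_i(m_i-\mu)^2$. By \eqref{eq:dev}, the other colourings
contribute at most
\[
\sum_{j\geq1}2^{(\sigma-1/33)nj+O(\sqrt n\log n)}M(m,r)\leq2^{-n/40}M(m,r).
\]
\qed
\end{proof}

We can now answer Question~\ref{q:1}.

\begin{theorem}\label{thm:main}
Let $|U|=n$. The number of subalgebras of $\mathbf 3^U$ contained in $\RS(R)$ for some quasiorder $R$ on $U$ is
\[
c_n=(1+o(1))\sum_{k=2}^n\binom nk M(n-k,k+1),
\]
and $\log c_n$ is given by \eqref{eq:main}. Almost all of these subalgebras have a standard frame with
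$\sqrt{n/2}+O(\sqrt{\log n})$ crisp points, in which every group has size $\sqrt{2n}+O(n^{1/3})$.
\end{theorem}

\begin{proof}
The standard frames show that $c_n\geq\sum_{k=2}^ng_k\geq\sum_{k\in J}g_k$. By Lemma~\ref{lem:sum}, all claims follow once
we prove that $c_n\leq(1+o(1))\sum_{k\in J}g_k$. By Lemmas \ref{lem:tame} and \ref{lem:sum}, it suffices to count tame
frames.

Consider a tame frame satisfying (C1). Let $E$ be its conflict order, and let $W$ be as in (T2). Every maximal class is of
one of three \emph{kinds}: a crisp singleton, a larger crisp class, or a larger class which is not crisp. Since $W$ is an
antichain without crisp points, every maximal class has a point outside $W$. Let $T$ contain one such point from each
maximal class, and put $k=|T|$. The small sets $(s]$, $s\in T$, cover $U$. So $1/\eps\leq k\leq\eps n$.

The frame is determined by $T$, the restriction $E|_{U\setminus T}$, the sets $(s]\setminus T$ for $s\in T$, and the kinds
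of the $k$ maximal classes. Indeed, a crisp singleton $s$ is in conflict with exactly the points outside $(s]$. If the
class of $s$ is larger, then $(s]\setminus T$ has a greatest element. Any such element lies in the class of $s$, so $s$
has the same relations as it does.

Let $Z$ and $V$ be given by Lemma~\ref{lem:flat}, put $z=|Z|$, and let $B$ be a base of $E|_V$. Note that
$|V|\geq(1-\eps)n$. Join two distinct points of $V$ by an edge if they are comparable or in conflict, and put
\[
I_0=B,\qquad I_s=\big(((s]\cap V)\setminus B\big)\cup\big(B\setminus(s]\big)\quad\mbox{for }s\in T.
\]
These $k+1$ sets cover $V$. Each of them is contained in a conflict-free set of the form $B\cup((s]\cap V)$, so it is
small. None of them contains a comparable pair. For $I_0$ this follows from flatness. A pair $x<y$ in $I_s$ would have
$x\in B\setminus(s]$ and $y\in(s]$, which is impossible. Listing $I_0$ first and the other sets in the order of their
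labels, we obtain a covered graph. It determines $B$, $E|_V$ and the sets $(s]\cap V$.

There are at most $n^z$ choices for $Z$ and $2^{kz}$ choices for the sets $(s]\cap Z$. By Lemma~\ref{lem:flat}(b), the
number of our frames with given $k$ and $z$ is therefore at most
\begin{equation}\label{eq:kz}
3^k\binom nk\,2^{0.9zn}\,H(n-k-z,k+1).
\end{equation}
Adding a new point to a smallest colour class shows that $M(m+1,r)\geq2^{m(1-1/r)}M(m,r)$. As $k\geq1/\eps$ and
$n-k-z\geq(1-\eps)n$, we obtain
\begin{equation}\label{eq:grow}
M(n-k-z,k+1)\leq2^{-0.99zn}M(n-k,k+1).
\end{equation}
We distinguish four cases.

(i) Let $k\notin J$. By \eqref{eq:crude} and \eqref{eq:grow}, the sum of \eqref{eq:kz} over $z$ is at most
$2\cdot3^k2^{\sigma n(k+1)}g_k$. The identity \eqref{eq:square} holds for every $r$, and it gives
$\log g_k\leq\frac12(n-k)^2(1-\frac1{k+1})+O(n\log n)$. Since $1/\eps\leq k\leq\eps n$, the logarithm of our bound is at
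most
\[
\tfrac12n^2-0.9kn-0.4n^2/k+O(n\log n)\leq\tfrac12n^2-1.5\,n^{3/2}.
\]
As $\sqrt2<1.5$, these frames are negligible by Lemma~\ref{lem:sum}.

(ii) Let $k\in J$ and $z\geq1$. By Lemma~\ref{lem:cover} and \eqref{eq:grow}, the sum of \eqref{eq:kz} over $z\geq1$ is at
most $2\cdot3^kg_k\sum_{z\geq1}2^{-0.09zn}=o(g_k)$.

(iii) Let $k\in J$ and $z=0$, and suppose that the class of some $s\in T$ contains a second point $s'$. Then $s'\in V$,
and by flatness all other points of $(s]\cap V$ belong to $B$. So $I_s\setminus I_0$ has at most one point, and the
covered graph has a short colour class. By Lemma~\ref{lem:cover}, there are at most $3^k2^{-n/40}g_k=o(g_k)$ such frames.

(iv) Let $k\in J$ and $z=0$, and suppose that all points of $T$ are singletons. Then the frame is determined by $T$ and
the covered graph. By Lemma~\ref{lem:cover}, there are at most $(1+o(1))g_k$ such frames.

Summing over $k$ completes the proof. \qed
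\end{proof}

\begin{corollary}
As $R$ ranges over the quasiorders on an $n$-element set, the largest number of subalgebras of the Kleene algebra $\RS(R)$
is $2^{n^2/2-\sqrt2\,n^{3/2}+O(n\log n)}$.
\end{corollary}

\begin{proof}
The number is at most $c_n$. For the lower bound, fix a set $T$ of size $\lfloor\sqrt{n/2}\rfloor$ and groups whose sizes
differ by at most one. Let $G$ consist of all permitted edges avoiding $V_0$. The resulting standard frame satisfies
(C1)--(C3), so its algebra is some $\RS(R)$. Every standard frame with the same $T$ and the same groups has an order
containing $R$ and a conflict contained in that of $\RS(R)$. Its algebra is therefore contained in $\RS(R)$. By
\eqref{eq:square}, there are $2^{n^2/2-\sqrt2\,n^{3/2}+O(n)}$ such frames. \qed
\end{proof}

\section{Subalgebras isomorphic to rough set algebras}\label{sec:C3}

By Proposition~\ref{prop:cond}(c), a frame satisfies (C3) exactly when conflict means the absence of a common upper bound.
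The quasiorder is then arbitrary, and $K$ is an arbitrary union of maximal classes. We first treat partial orders. Let
$p_n$ be the number of partial orders on $U$, and let $b_n$ be the number of pairs $(P,A)$ in which $P$ is a partial order
on $U$ and $A$ is a set of maximal points of $P$. By \cite{KR},
\begin{equation}\label{eq:KR}
\log p_n=\tfrac14n^2+\tfrac32n+O(\log n).
\end{equation}
A \emph{cut} of $P$ is a pair $(X,Y)$ in which $X$ is a set of minimal points, $Y$ is a set of maximal points, and $x<y$
for all $x\in X$ and $y\in Y$. Its size is $|X|+|Y|$. We put
\[
\phi(P)=\sum_{(X,Y)}2^{-|X|-|Y|},
\]
where the sum is over all cuts of $P$. The proof of the next lemma uses the container idea of Kleitman and
K.~J.~Winston \cite{KW}.

\begin{lemma}\label{lem:cut}
For every $\alpha\in(0,\frac14)$, all but at most $2^{(1/4-\alpha^2/2)n^2}$ partial orders $P$ on $U$ satisfy
$\phi(P)\leq n^{O(1)}(3/2)^{(1/2+2\alpha)n}$, where the implied constant depends only on $\alpha$.
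\end{lemma}

\begin{proof}
Call $P$ \emph{wide} if it has a cut $(X,Y)$ of size at least $(\frac12+\alpha)n$. To such an order we can add
$t=\lceil\alpha n\rceil$ pairwise incomparable points, each above an arbitrary subset of $X$ and below an arbitrary subset
of $Y$. The result is always a partial order. By \eqref{eq:KR}, the number of wide orders is at most
\[
p_{n+t}\,2^{-t(1/2+\alpha)n}=2^{(1/4-3\alpha^2/4)n^2+O(n)}.
\]

Let $\beta\in(0,\alpha)$ be small in terms of $\alpha$, and let $(X,Y)$ be a cut of an arbitrary partial order $P$. Start
with the set $Y^*$ of all maximal points. As long as there is $x\in X$ such that at least $\beta n$ points of $Y^*$ are
not strictly above $x$, choose such an $x$ and delete these points from $Y^*$. The process stops after at most $1/\beta$
steps. Let $X^*$ be the set of all minimal points $x$ such that fewer than $\beta n$ points of the final set $Y^*$ are not
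strictly above $x$. Then $X\subseteq X^*$ and $Y\subseteq Y^*$. The pair $(X^*,Y^*)$ is determined by the chosen points,
so at most $(n+1)^{1/\beta}$ pairs arise from the cuts of $P$. The cuts inside one pair contribute at most
$(3/2)^{|X^*|+|Y^*|}$ to $\phi(P)$.

It remains to count the orders in which some pair has $|X^*|+|Y^*|\geq(\frac12+2\alpha)n$. A point of $X^*\cap Y^*$ has
nothing strictly above it, so its existence forces $|Y^*|<\beta n$. Thus $|X^*\cap Y^*|<\beta n$ in all cases. Add all
missing relations $x<y$ with $x\in X^*\setminus Y^*$ and $y\in Y^*$. The points of the first set remain minimal and those
of the second remain maximal, so we obtain a partial order. It is wide, and at most $\beta n^2$ relations were added.
Each wide order arises in this way from at most $2^{O(\beta\log(1/\beta))n^2}$ orders. This proves the lemma when $\beta$
is small enough. \qed
\end{proof}

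\begin{proposition}\label{prop:b}
We have $\log b_n=\frac14n^2+(1+\frac12\log3)\,n+o(n)$.
\end{proposition}

\begin{proof}
Let $(P,A)$ be counted by $b_n$, and let $X\subseteq A$. We define an order $P'$ which agrees with $P$ on $U\setminus X$.
In $P'$, each $x\in X$ is minimal, and it lies below exactly those points of $U\setminus X$ which were not below it in
$P$. These points form an up-set of $U\setminus X$ containing $A\setminus X$. So $P'$ is a partial order, and
$(X,A\setminus X)$ is a cut of $P'$. This is a special case of the rotation introduced in \cite{PPPS}. The order $P'$ and
this cut determine $(P,A,X)$. Since there are $2^{|A|}$ choices for $X$, we obtain
\[
b_n=\sum_{(P,A,X)}2^{-|A|}\leq\sum_{P'}\phi(P').
\]
We always have $\phi(P')\leq3^n$, so the exceptions in Lemma~\ref{lem:cut} are negligible. As $\alpha$ is arbitrary,
$b_n\leq p_n(3/2)^{n/2+o(n)}$. Together with \eqref{eq:KR}, this is the upper bound.

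For the lower bound, choose a set $L$ of $\lfloor n/2\rfloor$ points, divide the other points into sets $X$ and $Y$, and
choose $A\subseteq Y$. Put all of $X$ below all of $Y$. Put each point of $L$ above an arbitrary subset of $X$ and below
an arbitrary subset of $Y$. The number of choices is
\[
\binom n{\lfloor n/2\rfloor}\,3^{\lceil n/2\rceil}\,2^{\lfloor n^2/4\rfloor}.
\]
Except for a proportion at most $n(5/6)^{n/2}$ of them, each point of $L$ has a point below it and a point above it. Then
$X$ and $Y$ are the sets of minimal and maximal points, so $(P,A)$ determines the choices made. \qed
\end{proof}

The last theorem answers Question~\ref{q:2}.

\begin{theorem}\label{thm:iso}
Let $|U|=n$. The number $d_n$ of subalgebras of $\mathbf 3^U$ isomorphic to the rough set algebra of a quasiorder on some
finite set satisfies
\[
\log d_n=\tfrac14n^2+(1+\tfrac12\log3)\,n+o(n).
\]
Among them, the proportion of those equal to $\RS(R)$ for a quasiorder $R$ on $U$ is $q_n/d_n=(2/3)^{n/2+o(n)}$.
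\end{theorem}

\begin{proof}
Let $s(n,j)$ be the number of partitions of $U$ into $j$ classes. Then
\[
d_n=\sum_{j=1}^ns(n,j)\,b_j\qquad\mbox{and}\qquad q_n=\sum_{j=1}^ns(n,j)\,p_j .
\]
We have $s(n,j)\leq n^{2(n-j)}$ and $\frac14(n^2-j^2)\geq\frac14n(n-j)$. By Proposition~\ref{prop:b} and \eqref{eq:KR},
the terms with $j<n$ are negligible in both sums. So $d_n=(1+o(1))b_n$ and $q_n=(1+o(1))p_n$, and the same two estimates
give the claims. \qed
\end{proof}

\section*{Some concluding remarks}

The three conditions of \cite{JR21} act on three different scales. A uniformly random subalgebra of $\mathbf 3^U$
satisfies (C2) with probability $1-o(1)$, (C1) with probability $2^{-(\sqrt2+o(1))n^{3/2}}$, and (C3) with probability
$2^{-(1/4+o(1))n^2}$.

We have determined $c_n$ up to a factor $1+o(1)$, but $d_n$ only up to a factor $2^{o(n)}$. The construction in
Proposition~\ref{prop:b} suggests that $d_n=(1+o(1))\sum_j\binom nj3^j2^{j(n-j)}$, which we have not proved. Also, our use
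of the regularity lemma gives no practical estimate of how large $n$ must be before the standard frames dominate.

The paper \cite{JR21} ends by proposing Belnap's four-element lattice in place of $\mathbf 3$. The four values can be read
as the four possible ways in which a neighbourhood, now allowed to be empty, meets a set and its complement. It would be
interesting to know whether a term of order $n^{3/2}$ also appears when one counts the algebras consisting of such
four-valued rough sets of a transitive relation.

\end{document}
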